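# COMPETITIVE PREFETCHING AGAINST A CLAIRVOYANT OPPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cache replacement and prefetching have separate worst-case theories. A replacement algorithm is compared with a clairvoyant opponent that pays for every page it loads. A prefetcher is compared with a finite state opponent that cannot see the future, and on sequences formed from many concurrent streams the known bounds for efficient prefetchers take effect only after exponentially many requests. Krishnan and Vitter [*SIAM J. Comput.*, 27 (1998), pp. 1617–1636] asked whether prefetching can be studied in a stronger model, closer to competitive analysis.

We give such a model and a polynomial-time algorithm with asymptotically optimal competitive ratio. The opponent knows the entire request sequence. It prefetches for free by means of a counter machine of its own choosing, and it pays only for misses and for overruling the machine. With a cache of $k$ pages, our online prefetcher is $(1+o(1))\ln k$-competitive, and its additive constant is polynomial and independent of the length of the sequence. Thus the unknown machine, which may have exponentially many states, does not change the leading term of the classical paging ratio. As consequences, we predict noisy executions of arbitrary safe Petri nets, and fair interleavings of arbitrary finite state threads, without state explosion. If the counters are instead taken modulo 2, no comparable algorithm exists unless noisy parities can be learned efficiently.

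**Key words.** prefetching, caching, competitive analysis, finite state prefetchers, Petri nets, prediction, online learning

**AMS subject classifications.** 68W27, 68Q32, 68Q85, 68N25

**1. Introduction.** A program that works on $\alpha$ pages of data through a cache of $k$ pages stalls whenever it asks for a page outside the cache. There are two ways to make such *page faults* rare. *Cache replacement* tries to retain the pages that will be wanted again. *Prefetching* uses the time between requests to bring in the pages that are about to be wanted. In *pure prefetching* the whole cache may be reloaded before each request, and only faults are counted. In *nonpure prefetching* the number of transfers matters as well.

Request sequences often call for both methods. They merge the work of many activities, such as database cursors or the stages of a pipeline. Each activity is regular, but the order in which the activities run is not, and from time to time one of them starts, stops, or jumps. We would like the regular part to cost a bounded number of faults in total, and each irregularity to cost only a few more.

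**1.1. Analysis technique.** In the competitive analysis of Sleator and Tarjan [22], the cost of an online algorithm is bounded by a multiple of the offline optimum plus a constant. The best randomized ratio for cache replacement is the harmonic number $H_k\approx\ln k$ [10, 17], and Young [24] treats opponents with smaller caches. This analysis does not apply directly to prefetching, because an offline prefetcher simply loads the next page. Other work on prefetching assumes that the future is known [6] or that forecasts are supplied [19].

Vitter and Krishnan [23] obtained optimal prefetchers for Markov sources from data compressors. Krishnan and Vitter [16], building on Feder, Merhav, and Gutman [9], removed the assumption on the source. On every sequence, the fault rate of their prefetcher is asymptotically no worse than that of any finite state prefetcher (FSP). Joshi and Sinha [14] give regret bounds in the same model. The first open problem in [16] asks for a stronger model that is closer to the competitive one.

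The finite state guarantees have two weaknesses. They permit a number of faults that grows with the length of the sequence even when the opponent never faults. They are also proved by comparison with Markov prefetchers, which consult only the last $m$ requests. For $k$ cursors moving along linked lists, such a prefetcher needs $m=\Omega(k)$, and hence exponentially many contexts (Appendix A.1). One can instead combine all candidate opponents as experts [4, 8], but that takes exponential time. Some restriction on the opponent appears unavoidable, since finite state sources can encode hard learning problems [12, 15, 21].

Concurrent sequences have been studied under other assumptions. Seroussi, Szpankowski, and Weinberger [20] separate interleaved stochastic sources. Petri nets can be synthesized from an explicitly given automaton [1], and integer lattices can be learned from noise-free vectors of symbol counts [13]. We know of no earlier polynomial-time method that predicts an unknown Petri net under an arbitrary schedule at a price per error independent of the number of pages.

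**1.2. This paper.** We let the opponent be fully clairvoyant and restrict only what it gets for free. It keeps an integer counter for each page and caches the pages whose counters are positive. Each request changes the counters at no cost, according to a table that the opponent selects with hindsight. Any other change costs one unit. The zero table gives the opponent of [22], and other tables give the Markov prefetchers used in [16]. Our main result is *a polynomial-time prefetcher whose competitive ratio against all tables at once is, up to lower-order terms, the best possible ratio against the zero table alone*.

The central observation is that the offline cost, suitably relaxed, is a convex function of the table. A competitive algorithm that runs with a guessed table and faults often has proved that this function is large at the guess. By convexity, it has also proved a lower bound for the other tables, and we use that bound to choose the next guess.

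Section 2 states the model and the results. Section 3 presents the algorithm $Q_1$ for one guessed table, and section 4 extracts the lower bound from its faults. Section 5 combines many runs of $Q_1$ into the prefetcher $Q$. Section 6 treats running time and nonpure prefetching, and section 7 discusses what remains open. Lower bounds and applications are proved in the appendices.

**2. Analysis model and main results.** Let $A$ be the set of $\alpha\ge2$ pages, let $k\le\alpha$, and let $x_1,\dots,x_n$ be the requests. Before each request a prefetcher chooses a set of at most $k$ pages. We write $\mathit{Faults}_Q$ for the expected number of requests that fall outside the sets chosen by $Q$.

Together with $x_t$, the prefetcher observes an *event* $e_t\in\mathbb Z^f$. Unless we say otherwise, $f=\alpha$ and $e_t$ is the unit vector of $x_t$. Other events can describe the recent history or any side information. We write $z^+=\max\{z,0\}$ and $z^-=(-z)^+$, coordinatewise for vectors. The norm $\|\cdot\|$ is Euclidean, with matrices regarded as vectors.

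DEFINITION 1. *A* counter prefetcher *with bound $B\ge1$ is a table $C\in\mathbb Z^{A\times f}$ with entries in $[-B,B]$. A* run *of $C$ with cache size $h$ is any sequence $u_1,\dots,u_n\in\mathbb Z^A$ such that*
$$\|u_t\|_\infty\le B,\qquad \sum_{y\in A}u_t(y)^+\le h .$$
*The cache at time $t$ consists of the pages $y$ with $u_t(y)>0$.*

DEFINITION 2. *Let $v_t=u_{t+1}-u_t-Ce_t$ be the amount by which the run overrules its table. The two costs of the run are*
$$\mathit{Miss}=\sum_{t\le n}\bigl(1-u_t(x_t)\bigr)^+,\qquad \mathit{Moves}=\sum_{t<n}\max\bigl\{\|v_t^+\|_1,\|v_t^-\|_1\bigr\}.$$

One move raises a counter by 1, lowers a counter by 1, or does both. If no counter is negative, $\mathit{Miss}$ is the number of faults of the run. Negative counters allow a page to wait for several conditions, and a request for that page is then charged for each unmet condition.

*Example* 1. With $C=0$, any offline paging algorithm yields a run with no misses and at most one move per page loaded. Next, suppose that each page has a fixed successor and that $k$ cursors follow successors in an arbitrary interleaving. Let column $x$ of $C$ subtract 1 at $x$ and add 1 at the successor of $x$. The counters record the positions of the cursors, and the only cost is one move each time a cursor jumps. □

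Throughout, $1\le h\le k$, the number $1/\varepsilon\ge4$ is an integer, and
$$\lambda=\ln\Bigl(1+\frac{8k}{\varepsilon(k-h+1)}\Bigr).$$
Our algorithms know $\alpha,f,B,h,k$, and $\varepsilon$. Constants in the $O$-notation are absolute.

THEOREM 1. *There are randomized online prefetchers $Q$ and $Q'$ with cache size $k$, and a number $K=\mathrm{poly}(\alpha,f,B,1/\varepsilon)$, with the following property. For every sequence of requests and events, every counter prefetcher with bound $B$, and every run of it with cache size $h$,*
$$\mathit{Faults}_{Q}\le(1+O(\varepsilon))\,\mathit{Miss}+O(\lambda/\varepsilon)\,\mathit{Moves}+K, \tag{1}$$
$$\mathit{Faults}_{Q'}\le(1+O(\varepsilon))\,\lambda\,(\mathit{Miss}+\mathit{Moves})+K. \tag{2}$$

For $h=k$ and $\varepsilon\approx1/\ln k$, the ratio in (2) is $(1+o(1))\ln k$. For $k\ge2h$ and $\varepsilon=1/4$, it is a constant. For the single table $C=0$, a bound of the form (1), with a constant factor on the misses, is due to Blum, Burch, and Kalai [5].

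THEOREM 2. *The time that $Q$ and $Q'$ spend on request $t$ is polynomial in $\alpha$, $f$, $B$, $1/\varepsilon$, $\log t$, and the bit length of the events. Given an integer $d\ge0$, each can be modified so that the expected number of pages it prefetches is at most $3(d+1)n$ plus twice its expected number of faults. The bounds (1) and (2) then hold against all tables with $\|Ce_t\|_1\le d$ for every $t$.*

We give two applications. In a *Petri net*, each transition has a set of input places and a set of output places. It is *enabled* when all its input places hold a token. Firing it removes a token from each input place and adds one to each output place. The net is *safe* if no reachable marking has two tokens in one place. It has *degree* $\Delta$ if every place and transition has at most $\Delta$ neighbors.

COROLLARY 1. *Consider an unknown safe Petri net of degree $\Delta\le B$ whose transitions are the pages, and in which at most $k$ transitions are ever enabled together. If $E$ insertions and deletions turn the request sequence into a firing sequence of the net, then, with $h=k$ and $\varepsilon=1/4$,*
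$$\mathit{Faults}_{Q'}=O(\Delta^2E\log 2k)+\mathrm{poly}(\alpha,B).$$

For the second application, let $A$ be partitioned into unknown classes $A_1,A_2,\dots$. The requests to $A_i$ form *thread $i$*. The sequence is *$(m,m',W)$-fair*, where $1\le m\le m'$, if for each $i$ there is a $W_i\le W$ such that any $W_i$ consecutive requests include between $m$ and $m'$ requests of thread $i$.

COROLLARY 2. *Given $m,m'$, and $W$, there are events, computable online in time $\mathrm{poly}(\alpha^{m'},W)$ each, for which the following holds on every $(m,m',W)$-fair sequence. Let $\sum_ik_i\le k$, and let $F_i$ be the number of faults on thread $i$ of the best $s$-state FSP with cache size $k_i$. Then*
$$\mathit{Faults}_Q\le\sum_iF_i+O\Bigl(\varepsilon+\sqrt{\tfrac{\log s}{m}}\Bigr)n+\mathrm{poly}(\alpha^{m'},W,1/\varepsilon).$$

The number of threads does not appear in the exponent, although the product of their FSPs has exponentially many states. Every sequence, viewed as one thread, is $(m,m,m)$-fair. Taking $m$ and $1/\varepsilon$ large therefore recovers the finite state guarantee of [16], in expectation, to any desired accuracy.

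Finally, neither the ratio nor the use of integer counters is an artifact of our method.

THEOREM 3. *Let $\alpha\ge2k$. If an online prefetcher has at most $c(\mathit{Miss}+\mathit{Moves})+o(n)$ expected faults against all runs of $C=0$, then $c\ge\frac12\ln\frac{k}{2(k-h+1)}$. If $h=k$, then $c\ge H_{k+1}-1$.*

THEOREM 4. *Fix $0<\gamma<1$. Assume that no polynomial-time algorithm distinguishes, with constant advantage, polynomially many random parities of a random $m$-bit secret with noise rate $m^{-\gamma}$ from samples with uniform labels. Then no polynomial-time prefetcher has at most $o(\alpha^\gamma)\,\mathit{Miss}+\mathrm{poly}(\alpha)$ expected faults against all prefetchers whose counters are updated modulo 2, even those that make no moves and have only two states.*

**3. The prefetching algorithm $Q_1$.** Algorithm $Q_1$ starts at some time $t_0$ with a guessed table $X\in\mathbb Q^{A\times f}$. Let
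$$N_t=e_{t_0}+\dots+e_{t-1}.$$
Before request $t$ it is given a vector $\psi_t\in\mathbb Q^f$, and it computes $a_t=X\psi_t$. For now one may think of $\psi_t$ as $N_t$, so that $a_t$ is the total free change in the counters. In section 5.2 we substitute a shorter vector.

Given its table, the opponent's counters are determined by an offset $b\in\mathbb R^A$, which changes only when the opponent moves. We give each page a real line of *levels*, and say that the opponent owns the levels $z\le b(y)$ of page $y$. The *window* of $y$ at time $t$ is the unit interval
$$I_t(y)=\bigl(-a_t(y),\,1-a_t(y)\bigr].$$
The counter $a_t(y)+b(y)$ is at least 1 exactly when the opponent owns the whole window. Thus free updates slide the windows and do not change ownership. On the levels we run a version of the fractional paging rule of Bansal, Buchbinder, and Naor [2].

Put
$$\theta=1+\varepsilon,\quad L=\Bigl\lceil\frac{\lambda}{\ln\theta}\Bigr\rceil,\quad \delta=\frac1{\theta^L-1},\quad \beta=\varepsilon(1+\delta),\quad q_i=\delta(\theta^i-1).$$
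Then $q_0=0$, $q_L=1$, and $\delta\le\varepsilon(k-h+1)/(8k)\le\varepsilon/8$. It follows that, for $0\le i<L$,
$$q_{i+1}-q_i=\varepsilon(q_i+\delta)\le\beta,\qquad (1+\delta)h\le k+\frac\varepsilon8,\qquad 3\le\beta L\le(1+O(\varepsilon))\lambda. \tag{3}$$
Let $\rho=\varepsilon/(4(k+1))$. We use $r=1$ for $Q$ and $r=L$ for $Q'$, and we set $\kappa=1-\theta^{-r}$.

Each level has an *age* $i(y,z)\in\{0,\dots,L\}$. Initially the age is 0 for $z\le0$ and $L$ for $z>0$. The current *mass* of page $y$ is
$$p(y)=\int_{I_t(y)}\bigl(1-q_{i(y,z)}\bigr)\,dz\in[0,1].$$
At time $t$, algorithm $Q_1$ does the following.

1. While $\sum_yp(y)>k+\varepsilon/4$, it performs an *aging step*: every level that lies in its page's window and has age less than $L$ becomes older by 1.
2. It caches each page $y$ with probability at least $\pi(y)$, where $\pi(y)$ is $1-\theta(1-p(y)-\rho)$ truncated to $[0,1]$.
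3. It sees $x_t$ and puts $\ell=1-p(x_t)$. If $\ell>\rho$, it performs a *refresh step*: every age $i$ in the window of $x_t$ is replaced by $(i-r)^+$.

*Example* 2. Suppose that $X$ is the successor table of Example 1, and that the first request is for $x$, whose successor is $y\ne x$. The window of $y$ slides from $(0,1]$ to $(-1,0]$, where all ages are 0, so $y$ enters the cache. The window of $x$ slides to $(1,2]$, where all ages are $L$, so $x$ is not retained. □

LEMMA 1. *Let $M=3\alpha/\varepsilon$. In step 2 we have $\sum_y\lceil M\pi(y)\rceil\le kM$.*

*Proof.* Let $S$ be the support of $\pi$. The claim is clear if $|S|\le k$. Otherwise, since $\theta(1-\rho)-1=\varepsilon-\theta\rho>0$,
$$\sum_y\pi(y)\le\theta\Bigl(k+\frac\varepsilon4\Bigr)-(\varepsilon-\theta\rho)|S|\le k-\varepsilon\Bigl(1-\frac\theta2\Bigr)\le k-\frac{3\varepsilon}8 .$$
Rounding up to multiples of $1/M$ adds at most $\alpha/M=\varepsilon/3$. □

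To carry out step 2, we keep $M$ virtual caches of size $k$, with page $y$ in exactly $\lceil M\pi(y)\rceil$ of them. The real cache follows one of these, chosen uniformly at the outset. Section 6 describes how they are updated. The probability of a fault is zero if $\ell\le\rho$, and it is always at most $\theta\ell$. Everything except the initial choice is deterministic.

**4. One-table case: The faults of $Q_1$ refute its table.** We give each aging step a *score* of $\varepsilon^2/8$ and each refresh step a score of $\kappa\ell$. An *epoch* is an execution of $Q_1$ that stops after the first request by the end of which the total score is at least
$$\Lambda=\lceil(\beta L\alpha B+1)/\varepsilon\rceil .$$
Before the last request the score is less than $\Lambda$. Hence the expected number of faults in an epoch, finished or not, is at most
$$\theta(\Lambda/\kappa+1)\le\theta^2\Lambda/\kappa. \tag{4}$$
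Since $\kappa\ge\varepsilon/\theta$, every step scores at least $\varepsilon^2/(10k)$. A single request causes at most $L$ aging steps, since $L$ of them make all masses zero. The number of steps in an epoch is therefore at most
$$\Gamma=10k\Lambda/\varepsilon^2+L+1 .$$

DEFINITION 3. *Suppose that an epoch has $\nu$ steps, taken at times $t_1\le\dots\le t_\nu$. For $u\in\mathbb R^A$, the* charge *of step $j$ is*
$$c_j(u)=\begin{cases}\beta\bigl(\sum_yu(y)^+-h\bigr)^+&\text{for an aging step,}\\ \beta r\bigl(1-u(x_{t_j})\bigr)^+&\text{for a refresh step.}\end{cases}$$
*Let $\mu(v)=\|v^+\|_1+(\beta L-1)\|v^-\|_1$. The* certificate *of the epoch is the function on real tables given by*
$$G(Y)=\min_{b_1,\dots,b_\nu\in\mathbb R^A}\ \sum_{j=1}^\nu\Bigl(\mu(b_j-b_{j-1})+c_j(Y\psi_{t_j}+b_j)\Bigr),\qquad b_0=0 .$$

The sum is nonnegative, piecewise linear, and jointly convex in $Y$ and the $b_j$. Hence $G$ is finite, nonnegative, and convex. We use it in two ways. It is large at the table that was guessed, and it is small near the table of any cheap run.

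THEOREM 5. *The certificate of a finished epoch satisfies $G(X)\ge\Lambda$.*

THEOREM 6. *Consider a run of a table $C$. Let $\mathit{Cost}$ be the part of $\beta r\,\mathit{Miss}+\beta L\,\mathit{Moves}$ contributed by the times $t$ in the epoch. Suppose that $C\psi_t=CN_t$ and $\|\psi_t\|_\infty\le\Psi$ at all these times, and let $\zeta=1/(\Gamma\beta L\alpha f\Psi)$. Then*
$$G(Y)\le \mathit{Cost}+\varepsilon\Lambda\qquad\text{whenever }\|Y-C\|\le\zeta .$$

**4.1. The certificate is large at the guess.** We prove Theorem 5 with a potential function of the kind used in [3]. Let
$$\omega_i=q_i+\beta(L-i)-1 .$$
By (3), $\omega_i\ge0$, and $\omega_L=0$. For the current ages and an offset $b$, define
$$\Phi(b)=\sum_y\Bigl(\int_{-\infty}^{b(y)}q_{i(y,z)}\,dz+\int_{b(y)}^{\infty}\omega_{i(y,z)}\,dz\Bigr).$$
This is nonnegative. It is finite because only a bounded set of levels has changed age. Initially $\Phi(0)=0$.

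*Change of offset.* We have $-1\le\omega_i-q_i\le\beta L-1$. Replacing $b$ by $b+v$ therefore increases $\Phi$ by at most $\mu(v)$.

*Refresh step.* Let $u=a_t+b$. The step multiplies each value of $q$ in the window of $x_t$ by at most $\theta^{-r}$, so the integral of $q$ over the window falls by at least $\kappa\ell$. The term $\beta(L-i)$ grows by at most $\beta r$. It is counted only on the part of the window above $b(x_t)$, which has length at most $(1-u(x_t))^+$. Thus $\Phi$ changes by at most
$$\beta r\bigl(1-u(x_t)\bigr)^+-\kappa\ell .$$

*Aging step.* Again let $u=a_t+b$. Let $S$ be the set of levels that become older, and let $|S|$ be its total length. Let $P>k+\varepsilon/4$ be the total mass before the step. Levels of age $L$ have no mass, so $P=\int_S(1-q)$. By (3), the integral of $q$ grows by
$$\varepsilon\int_S(q+\delta)=\beta|S|-\varepsilon P .$$
The term $\beta(L-i)$ falls by $\beta$ on the part of $S$ above the offsets. The rest of $S$ has length at most $U=\sum_yu(y)^+$. Thus $\Phi$ changes by at most
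$$\beta U-\varepsilon P\le\beta(U-h)^++\varepsilon\bigl((1+\delta)h-P\bigr)\le\beta(U-h)^+-\varepsilon^2/8 .$$

In both kinds of step, the change in $\Phi$ is at most the charge minus the score. Take any $b_1,\dots,b_\nu$, and move the offset to $b_j$ just before step $j$. Since $\Phi$ starts at zero and stays nonnegative, the sum in Definition 3 with $Y=X$ is at least the total score. This proves Theorem 5. □

**4.2. The certificate is small near a cheap table.** To prove Theorem 6, take $b_j=u_{t_j}-CN_{t_j}$. Then $C\psi_{t_j}+b_j=u_{t_j}$, so the aging steps have no charge at $Y=C$. There is at most one refresh step per request, and its charge is $\beta r$ times the corresponding term of $\mathit{Miss}$. Furthermore,
$$u_t-CN_t=u_{t_0}+v_{t_0}+\dots+v_{t-1}. \tag{5}$$
The function $\mu$ is subadditive, and $\mu(v)\le\beta L\max\{\|v^+\|_1,\|v^-\|_1\}$. It follows that
$$G(C)\le\mathit{Cost}+\beta L\alpha B .$$

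Now replace $C$ by $Y$ and keep the same offsets. The argument of each charge moves by at most $\alpha f\Psi\zeta$ in the $1$-norm, and each charge is $\beta L$-Lipschitz in that norm. There are at most $\Gamma$ charges, so the sum grows by at most 1. Finally, $\beta L\alpha B+1\le\varepsilon\Lambda$. □

**5. Generalizing $Q_1$ to get $Q$.** Two difficulties remain. A cutting-plane search over tables would multiply the competitive ratio by a polynomial in the dimension, because the opponent can invalidate a cut by paying for one epoch. Also, the vectors $N_t$ grow without bound, so the precision required of the table seems to depend on $n$. We treat these in turn.

**5.1. Choosing the tables.** The next lemma loses only a factor of $1-\varepsilon$, and it assumes no bound on the gradients. Its alternation of gradient steps and dilations comes from the rescaled perceptron of Dunagan and Vempala [7]. The closest robust method that we know is the log-concave density algorithm of Paes Leme, Podimata, and Schneider [18], whose guarantee is for Lipschitz losses.

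LEMMA 2. *Let $R\ge1\ge\zeta>0$, let $T\ge36\varepsilon^{-2}D\ln(3R/(\varepsilon\zeta))$ be an integer, and let $J=T^2$. There is a deterministic procedure that, for $j=1,\dots,J$, names a point $X_j\in\mathbb Q^D$ and then receives an affine function $g_j$ with $g_j(X_j)=1$, with the following guarantee. Every ball of radius $\zeta$ contained in $\{Y:\|Y\|\le R\}$ has a point $Y$ with*
$$\sum_{j=1}^Jg_j(Y)^+\ge(1-\varepsilon)J .$$

*Proof.* Put $\eta=1/(4J)$ and $\tau=\varepsilon/(6T)$. We maintain an invertible affine map $F_j$ of $\mathbb R^D$, starting from $F_1(Y)=\varepsilon Y/(3R)$, and we name $X_j=F_j^{-1}(0)$. The function received can be written as $g_j(Y)=1+\langle w,F_j(Y)\rangle$ for some vector $w$. There are two cases.

- If $\eta\|w\|\le2\tau$, we make a *translation*: $F_{j+1}=F_j+\eta w$.
- Otherwise we put $v=w/\|w\|$ and make a *dilation*: $F_{j+1}=F_j+\tau(1+\langle v,F_j\rangle)v$.

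Let $\xi=F_j(Y)$ and $\xi'=F_{j+1}(Y)$, and suppose that $\|\xi\|\le1$. For a translation,
$$\|\xi'\|^2\le\|\xi\|^2+2\eta\bigl(g_j(Y)-1\bigr)+4\tau^2 .$$
For a dilation, let $z=\langle v,\xi\rangle\in[-1,1]$. Since $2\tau<\eta\|w\|$ and $\|w\|z^+\le g_j(Y)^+$,
$$\|\xi'\|^2-\|\xi\|^2=2\tau z(1+z)+\tau^2(1+z)^2\le4\tau z^++4\tau^2\le2\eta g_j(Y)^++4\tau^2 .$$

To keep the numbers short, the procedure actually uses dyadic approximations to $\eta w$ and $v$, with errors of norm at most $\tau^2/2$ and $\tau/8$, respectively. In either case $\xi'$ moves by at most $\tau^2/2$. Since $\|\xi'\|\le1+2\tau$, its squared norm grows by at most $2\tau^2$. Let $\chi_j$ be 1 for a translation and 0 for a dilation. We have shown that $\|F_j(Y)\|\le1$ implies
$$\|F_{j+1}(Y)\|^2\le\|F_j(Y)\|^2+2\eta\bigl(g_j(Y)^+-\chi_j\bigr)+6\tau^2 . \tag{6}$$
A translation preserves volume. A dilation multiplies it by at least $1+\tau(1-\tau/8)^2\ge e^{\tau/2}$.

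Suppose that the guarantee fails for some ball, and let $Y$ be any point of that ball. We have $\|F_1(Y)\|^2\le\varepsilon/6$, $6\tau^2J\le\varepsilon/6$, and $2\eta\sum_jg_j(Y)^+<1/2$. By induction from (6), $\|F_j(Y)\|\le1$ for all $j\le J+1$. Summing (6) then gives
$$0\le\frac\varepsilon3+\frac1{2J}\Bigl(\sum_jg_j(Y)^+-\sum_j\chi_j\Bigr),$$
so that $\sum_j\chi_j<(1-\varepsilon/3)J$. Hence there are more than $\varepsilon J/3$ dilations.

The map $F_{J+1}$ sends the whole ball into the unit ball. Yet the volume of the image, divided by that of the unit ball, exceeds
$$\Bigl(\frac{\varepsilon\zeta}{3R}\Bigr)^De^{\tau\varepsilon J/6}=\Bigl(\frac{\varepsilon\zeta}{3R}\Bigr)^De^{\varepsilon^2T/36}\ge1 .$$
This is a contradiction. □

**5.2. Compressing the counts.** We remove the dependence on $n$ with the following result.

LEMMA 3 (Frank and Tardos [11]). *Given $w\in\mathbb Q^m$ and a positive integer $H$, one can find in polynomial time a vector $\bar w\in\mathbb Z^m$ with $\|\bar w\|_\infty\le2^{4m^3}H^{m(m+2)}$ such that $\operatorname{sign}\langle\bar w,z\rangle=\operatorname{sign}\langle w,z\rangle$ for every $z\in\mathbb Z^m$ with $\|z\|_1<H$.*

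For $H\ge2$, apply the lemma to $w=(N_t,1)$ and write $\bar w=(w',w'')$. The last coordinate $w''$ is a positive integer. We define $\psi_t=w'/w''$, so that
$$\|\psi_t\|_\infty\le\Psi:=2^{4(f+1)^3}H^{(f+1)(f+3)} .$$
For $c\in\mathbb Z^f$, the integer vector $(c,-\langle c,N_t\rangle)$ is orthogonal to $w$. Therefore
$$\|c\|_1+|\langle c,N_t\rangle|<H\quad\Longrightarrow\quad\langle c,\psi_t\rangle=\langle c,N_t\rangle . \tag{7}$$
In particular, $\psi_{t_0}=0$.

**5.3. The prefetcher $Q$.** We use Lemma 2 with $D=\alpha f$, with $R=\alpha fB+1$, with $\zeta$ as in Theorem 6, and with $T$ within a constant factor of its lower bound. Let $H$ be the least power of 2 such that
$$H>fB+2B+J\Lambda . \tag{8}$$
The right-hand side depends on $H$, but it is at most $\mathrm{poly}(\alpha,f,B,1/\varepsilon)\log^2H$. So $H$ exists, and both $H$ and $J$ are polynomially bounded.

The prefetcher works in *phases* of $J$ epochs, and it restarts the procedure of Lemma 2 in each phase. In epoch $j$ it runs $Q_1$ afresh with the table $X_j$. When the epoch ends, it computes a subgradient $\nabla_j$ of the certificate $G_j$ at $X_j$, and gives the procedure the function
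$$g_j(Y)=1+\langle\nabla_j,Y-X_j\rangle/\Lambda .$$
By Theorem 5, and since $G_j$ is convex and nonnegative,
$$\Lambda\,g_j(Y)^+\le G_j(Y)\qquad\text{for all }Y. \tag{9}$$

*Proof of Theorem* 1. Fix a run of a table $C$, and consider any phase that does not contain the last request. We claim that its share of $\beta r\,\mathit{Miss}+\beta L\,\mathit{Moves}$ is at least $(1-2\varepsilon)J\Lambda$.

This is clear if the run makes at least $J\Lambda$ moves in the phase. Otherwise (5) gives $\|CN_t\|_\infty\le2B+J\Lambda$ throughout each epoch. By (7) and (8), $C\psi_t=CN_t$, so Theorem 6 applies to every epoch. Let $Y$ be the point that Lemma 2 provides in the ball of radius $\zeta$ about $C$, and let $\mathit{Cost}_j$ be the share of epoch $j$. By (9),
$$(1-\varepsilon)J\Lambda\le\sum_jG_j(Y)\le\sum_j\mathit{Cost}_j+\varepsilon J\Lambda ,$$
which proves the claim.

By (4), every phase has at most $\theta^2J\Lambda/\kappa$ expected faults. This is at most $K=\theta^3J\Lambda/\varepsilon$. Summing over the phases, the expected number of faults is at most
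$$\frac{\theta^2}{(1-2\varepsilon)\kappa}\bigl(\beta r\,\mathit{Miss}+\beta L\,\mathit{Moves}\bigr)+K .$$
For $r=1$ we have $\kappa=\varepsilon/\theta$ and $\beta/\kappa=\theta(1+\delta)$. For $r=L$ we have $\kappa=1/(1+\delta)$. With (3), these give (1) and (2). □

**6. Polynomial-time and nonpure prediction.** We now prove Theorem 2.

*Running time.* The map $F_j$ is a composition of at most $J$ affine maps with short rational entries. Hence $F_j$ and $X_j$ have polynomial bit length. So do the vectors $\psi_t$, by Lemma 3. The ages of a page form a step function with at most $2\Gamma+1$ breakpoints, so the masses can be computed exactly. Finally, $G_j(Y)$ is the value of a linear program with $O(\alpha\Gamma)$ variables and constraints, in which $Y$ enters only the right-hand side. An optimal dual solution at $X_j$ gives $\nabla_j$.

*The virtual caches.* We use the rounding step of [5]. When the numbers $\lceil M\pi(y)\rceil$ change, we first delete the surplus copies and then add the missing copies one at a time. A copy of $y$ goes into a cache that lacks $y$. If that cache now has $k+1$ pages, Lemma 1 shows that some other cache has fewer than $k$. We transfer to the second cache a page of the first that it lacks. Each new copy thus causes at most two loads among the $M$ caches.

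*Limiting the transfers.* Given $d$, we add one rule. If the epoch would continue after request $t$, but $\|X(\psi_{t+1}-\psi_t)\|_1>d+1$, we end it with the certificate
$$G(Y)=\Lambda\bigl(\|Y(\psi_{t+1}-\psi_t)\|_1-d\bigr)^+ .$$
This function is convex and nonnegative, and $G(X)\ge\Lambda$. The bound (4) still holds. In a phase with fewer than $J\Lambda$ moves, (5), (7), and (8) apply at time $t+1$ as well, and they give $C(\psi_{t+1}-\psi_t)=Ce_t$. Therefore $G(C)=0$, and for $\|Y-C\|\le\zeta$ we have
$$G(Y)\le2\Lambda\alpha f\Psi\zeta\le1\le\varepsilon\Lambda .$$
The conclusions of Theorems 5 and 6 thus hold for this epoch, and the proof of Theorem 1 is unchanged.

It remains to add up the increases in the coordinates of $\pi$. At the start of an epoch, $\pi=0$. Aging only lowers $\pi$. A refresh step raises only the coordinate $x_t$, by at most $1-\pi(x_t)$. Sliding a window by a distance $z$ changes its mass by at most $z$, so all the slides between two requests raise $\pi$ by at most $\theta(d+1)$ in total.

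The quantity $1-\pi(x_t)$ exceeds the probability of a fault by at most $1/M$, and rounding up adds at most $\alpha/M$ to the increase per request. The expected number of loads is therefore at most twice the expected number of faults plus
$$2\Bigl(\theta(d+1)+\frac{\alpha+1}M\Bigr)n\le3(d+1)n .$$
Theorem 2 follows. □

**7. Conclusions.** Prefetching admits a competitive analysis against an opponent that knows the future, once the opponent's free actions are required to follow a table. For counter tables, the table can be dealt with in polynomial time and at an additive cost that does not grow with the sequence. The ratio that remains is asymptotically that of ordinary paging.

Several limitations remain. The prefetcher of [16] takes constant expected time per prefetched page, and ours does not. Our polynomials have high degree: for the default events and fixed $B$ and $\varepsilon$, the bound on $K$ is about $\alpha^{11}$. Theorem 2 limits the transfers on average rather than before each request. We also do not know whether fairness can be dropped from Corollary 2; Corollary 1 needs no such assumption.

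**Appendix A. Lower bounds.**

**A.1. Markov prefetchers.** Take $k$ disjoint cyclic lists of four pages each, with cursors at independent uniform positions. At every step a uniformly chosen cursor requests its page and advances. By Example 1, some run has no misses and no moves, so $Q$ has $\mathrm{poly}(k)$ expected faults in all, for fixed $\varepsilon$.

Now fix a prefetcher whose cache depends only on the last $m$ requests, and condition on those requests. The next request comes from one of the lists just seen with probability at most $m/k$. Each page of any other list is requested with probability $1/(4k)$. The probability of a hit is thus at most $m/k+1/4$. For $m\le k/4$, the expected fault rate is at least $1/2$.

**A.2. Proof of Theorem 3.** We adapt the standard argument for paging [10, 24]. Let $j=k-h+1$, and draw the requests independently and uniformly from $N=k+j\le2k$ pages. Every online prefetcher faults on each request with probability at least $j/N$.

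Cut the sequence into blocks, each ending as soon as it contains $h$ distinct pages. The lengths of the blocks are independent, with mean $N(H_N-H_{N-h})$. The opponent loads the pages of each block just before it begins. This takes at most $N-h=2j-1$ moves per block and leaves no misses. Letting $n\to\infty$, we obtain
$$c\ge\frac{j}{2j-1}\bigl(H_{k+j}-H_{2j-1}\bigr).$$
The right-hand side is at least $\frac12\ln(k/(2j))$, and for $j=1$ it equals $H_{k+1}-1$. □

**A.3. Proof of Theorem 4.** The embedding of noisy parities in finite state sources goes back to Kearns et al. [15]; see also [12, 21]. We use $m$ index pages and two classes $A_0,A_1$ of $2m$ pages each. Thus $\alpha=5m$, and we let $k=3m$.

Given samples $(a_j,l_j)\in\{0,1\}^m\times\{0,1\}$ for $1\le j\le S$, put $a_0=0$. For each $j$, request the index pages at which $a_j$ and $a_{j-1}$ differ. Then request a uniformly random page of $A_{l_j}$.

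Suppose that the labels are noisy parities of a secret $s$. The opponent keeps the counters of the index pages at 1. It starts the counters of $A_0$ at 1 and those of $A_1$ at 0. A request for index page $i$ adds $s_i$, modulo 2, to every counter of $A_0\cup A_1$. This machine has two states and misses only on corrupted labels, so its expected number of misses is $m^{-\gamma}S$. For large $m$ and a sufficiently large polynomial $S$, the assumed prefetcher has at most $S/100$ expected faults. It therefore has fewer than $S/8$ faults with probability at least $0.92$.

If the labels are uniform, each request to $A_0\cup A_1$ is uniform over $4m$ pages, independently of the past. It causes a fault with conditional probability at least $1/4$. By Azuma's inequality, there are at least $S/8$ faults with probability $1-o(1)$. Counting faults thus distinguishes the two cases. □

**Appendix B. Proofs of the corollaries.**

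*Proof of Corollary* 1. Align the requests with the firing sequence. For each $t$, take the marking reached by the part of the firing sequence that precedes request $t$. Define $u_t(y)$ to be 1 minus the number of empty input places of $y$. Then $1-\Delta\le u_t(y)\le1$, and $u_t(y)=1$ exactly when $y$ is enabled. Hence $\sum_yu_t(y)^+\le k$.

Because the net is safe, $u_t$ is an affine function of the marking. Firing $x$ therefore adds a fixed integer vector to it, which we take as column $x$ of $C$. The entries of this column lie in $[-\Delta,\Delta]$, and its $1$-norm is at most $\Delta^2$.

A request that is kept in the firing sequence is enabled and contributes nothing to $\mathit{Miss}$. A deleted request contributes at most $\Delta$. Each insertion or deletion contributes at most one column of $C$, up to sign, to one of the vectors $v_t$. Thus $\mathit{Miss}\le\Delta E$ and $\mathit{Moves}\le\Delta^2E$, and (2) applies. □

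*Proof of Corollary* 2. We may assume that $n\ge W$, and we take $h=k$. For $w\le W$ and a word $v$ of length at most $m'$, let $\phi_t(w,v)$ count the occurrences of $v$ as a subsequence of the last $w$ requests before time $t$. If fewer than $w$ requests have been made, we use all of them. The events are $e_t=\phi_{t+1}-\phi_t$. They have dimension at most $2W\alpha^{m'}$ and can be computed by dynamic programming.

Fix for each thread $i$ its best $m$th-order Markov prefetcher with cache size $k_i$. For $y\in A_i$ and a word $v$ over $A_i$, let $D_y(v)=1$ if $|v|\ge m$ and that prefetcher caches $y$ after the last $m$ letters of $v$. Otherwise let $D_y(v)=0$. Write $v_S$ for the subsequence of $v$ at a set $S$ of positions. For $y\in A_i$ and words $v$ over $A_i$ of length at most $m'$, put
$$C\bigl(y,(W_i,v)\bigr)=\sum_{S\subseteq\{1,\dots,|v|\}}(-1)^{|v|-|S|}D_y(v_S).$$
All other entries are zero, so we may take $B=2^{m'}$.

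Let $u_t=C\phi_t$. The requests of thread $i$ among the last $W_i$ requests form a word $v$ of length at most $m'$. Möbius inversion over the subsets of its positions gives $u_t(y)=D_y(v)$ for $y\in A_i$. Hence $u_1,\dots,u_n$ is a run with cache size $k$ and no moves. For $t>W$ its cache is the union of the caches of the Markov prefetchers, so $\mathit{Miss}$ is at most $W$ plus the sum of their faults.

By [16, inequality (20)], which extends [9, Theorem 2], the fault rate of the best $m$th-order Markov prefetcher on any sequence exceeds that of the best $s$-state FSP by at most $O(\sqrt{(\log s)/(m+1)})$. We apply this to each thread, absorb the first $m$ requests of each into the additive term, and use (1). □
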